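# Distributionally Robust Project Crashing with Arbitrary Correlation Information: Guarantees in Terms of Network Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributionally robust project crashing, a manager chooses the means and standard deviations of the activity durations so as to minimize the worst-case expected makespan. Ahipasaoglu, Natarajan and Shi gave an exact saddle point formulation when correlations are known only among activities leaving a common node, and asked for approximation guarantees under arbitrary correlations. We answer this question in their model, in which the durations have unrestricted support. For any pattern of known correlations, we give a convex-concave saddle point problem that has a polynomial-size semidefinite representation and is exact in their case. For nonnegative means, its solution is within a factor $O(\sqrt{w\log 2w})$ of optimal. Here $w$ is the width of the network, the largest number of activities that can be in progress together. For series-parallel networks the factor is $O(\sqrt w)$. Neither factor depends on the length of the project or on the correlations. Conversely, for each fixed $w\ge2$, no polynomial time algorithm attains a factor below $\sqrt{(\pi/2)\lfloor w/2\rfloor}$ unless P = NP, even on series-parallel networks with a fully known correlation matrix.

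**Keywords:** project crashing, moment ambiguity, saddle point, network width, approximation guarantee, hardness of approximation

## 1 Introduction

Activities that share crews, suppliers or weather have correlated durations, even when they are far apart in the project plan. We describe the plan by a directed acyclic network $\mathcal G(\mathcal V,\mathcal A)$ whose $m$ arcs are the activities. Parallel arcs are allowed. The nodes $1,\dots,n$ are numbered in topological order, and every node and arc lies on a path from $1$ to $n$. A *path* has these endpoints unless others are named. For durations $t$, the makespan is

$$Z(t)=\max_{x\in\mathcal X}t^Tx,\qquad \mathcal X=\{x\ge0: Bx=b_0\},\tag{1.1}$$

where $B$ is the node-arc incidence matrix and $b_0$ sends one unit from $1$ to $n$. The extreme points of $\mathcal X$ are the paths. The function $Z$ is nondecreasing, subadditive and positively homogeneous.

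Crashing spends resources on activities to make them shorter or less variable. We study how well this can be done when only the means, the standard deviations and some correlations are known. The answer depends on one feature of the network. Call two arcs *concurrent* if no path contains both. The *width* $w$ is the largest number of pairwise concurrent arcs. A project with a few parallel work streams has small width, however many activities it contains.

**Notations**

A tilde marks a random quantity. The symbol $\|\cdot\|$ is the Euclidean norm, $\succeq$ is the semidefinite order, and $\dagger$ is the pseudoinverse. We write $S(x)=\mathrm{Diag}(x)-xx^T$, and $t(Q)$ for the total duration of a set of arcs $Q$. The makespan of a network $H$ is $Z_H$. A network is *series-parallel* if it is built from single arcs by two-terminal series and parallel compositions.

## 2 Literature Review

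### 2.1 Distributionally Robust Project Crashing

With marginal means and variances alone, the worst-case expected makespan is the value of a concave maximization over $\mathcal X$ [14]. Li et al. [13] gave a semidefinite program (SDP) that also uses the correlations among the arcs leaving each node. Ahipasaoglu, Natarajan and Shi [1] turned the corresponding crashing problem into a convex-concave saddle point problem. Their conclusion asks for approximation guarantees under arbitrary correlations.

With a full covariance matrix, bounds of this kind are NP-hard to compute [3]. Exact formulations use the completely positive cone [16] or the convex hull of the points $(x,xx^T)$ [15], and both lead to semidefinite relaxations. Padmanabhan, Natarajan and Murthy [20] treated block-diagonal information and obtained further exact polynomial cases, including the arcs entering each node. Goh and Hall [9] derived conservative approximations from decision rules. Recent work gives conic formulations for maxima of random quadratics [23] and studies correlated delays in an interdiction model [24]. We know of no earlier guarantee for the moment model that depends only on the width.

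### 2.2 Normal Comparison and Hardness of Approximation

We compare the worst-case distribution with a normal one. Such comparisons underlie Nesterov's $\pi/2$ theorem [17]. They are known as Gaussian cotype 2 inequalities, and their role in quadratic maximization is developed in [4]. Matching hardness results for operator norms were obtained in [11, 6] from the smooth label cover problem of [12]. Those reductions do not apply directly here, because our input must contain the covariance matrix of the hidden solution. We compute this matrix without knowing the solution by using secret sharing, an idea from zero-knowledge proofs [8].

This paper makes three contributions.

1. We extend the saddle point formulation of [1] to every correlation pattern. The extension is an upper bound, and it is exact on a class containing the model of [1] (Proposition 1).
2. Our main result shows that, for nonnegative means, it loses a factor of at most $1+\sqrt{32w\ln 2w}$, and at most $6.1\sqrt w$ on series-parallel networks (Proposition 2). With full correlation information, a second-order cone program (SOCP) attains the first factor (Proposition 3).
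3. Any gap between the worst-case and the normal distribution on a fixed network yields an equal hardness of approximation, without increasing the width (Proposition 4). Unless P = NP, our guarantee is therefore optimal up to a constant on series-parallel networks, and up to $O(\sqrt{\log w})$ in general.

## 3 SDP and Saddle Point Formulations

### 3.1 Model

The durations are $\tilde t=\mu+\mathrm{Diag}(\sigma)\tilde\xi$, where $\sigma\ge0$ and each $\tilde\xi_e$ has mean zero and variance one. Correlations are prescribed on an arbitrary set of pairs of arcs, called the *pattern*. Let $\mathcal R$ be the set of correlation matrices with the prescribed entries, and assume it is nonempty. As in [1], the support is unrestricted. Define

$$\phi(\mu,\sigma)=\sup\big\{\mathbb EZ(\tilde t):\ \mathbb E\tilde\xi=0,\ \mathbb E\tilde\xi\tilde\xi^T\in\mathcal R\big\}.$$

Let $\nu(\mu,\sigma)$ be the same supremum over normal vectors $\tilde\xi$ only. The crashing problem is

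$$\min_{(\mu,\sigma)\in\Omega}\phi(\mu,\sigma),\tag{3.1}$$

where $\Omega\subset\mathbb R^{2m}_+$ is nonempty, compact and convex. A plan in $\Omega$ is *$\alpha$-approximate* if its objective value is at most $\alpha$ times the minimum.

### 3.2 Existing Formulation

Suppose the pattern consists of the pairs of arcs leaving a common node. Let the subscript $i$ select the arcs leaving node $i$, and let $\Sigma_i$ be their covariance matrix. Proposition 2 of [1] shows that (3.1) equals

$$\min_{(\mu,\sigma)\in\Omega}\max_{x\in\mathcal X}\ \mu^Tx+\sum_i\mathrm{trace}\Big(\big(\Sigma_i^{1/2}S(x_i)\Sigma_i^{1/2}\big)^{1/2}\Big).\tag{3.2}$$

For a richer pattern, (3.2) remains an upper bound. Its relative error is then unbounded even at width two (Example 1).

### 3.3 New Formulation

We add variables $X_{ef}$ for the probability that arcs $e$ and $f$ are both critical. Let

$$\mathcal M=\big\{(x,X):\ x\in\mathcal X,\ X\succeq xx^T,\ BX=b_0x^T,\ X_{ee}=x_e\ \forall e,\ X_{ef}=0\text{ for concurrent }e,f\big\}.$$

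With $\Sigma=\mathrm{Diag}(\sigma)\rho\,\mathrm{Diag}(\sigma)$, define

$$\psi(\mu,\sigma)=\max_{(x,X)\in\mathcal M,\ \rho\in\mathcal R}\ \mu^Tx+\mathrm{trace}\Big(\big(\Sigma^{1/2}(X-xx^T)\Sigma^{1/2}\big)^{1/2}\Big).\tag{3.3}$$

Our saddle point problem is to minimize $\psi$ over $\Omega$. This is a relaxation of the type introduced in [15, 16]. The exactness argument below follows [20], whose Theorem 1 implies the case of fully specified blocks.

**Proposition 1.**

*(a) The objective in (3.3) is convex in $(\mu,\sigma)$ and concave in $(x,X,\rho)$. Moreover, $\phi\le\psi$ and*

$$\psi(\mu,\sigma)=\max\left\{\mu^Tx+\sum_e\sigma_eY_{ee}:\ (x,X)\in\mathcal M,\ \rho\in\mathcal R,\ \begin{pmatrix}1&0&x^T\\0&\rho&Y^T\\x&Y&X\end{pmatrix}\succeq0\right\}.\tag{3.4}$$

*(b) Suppose the arcs are partitioned into blocks of pairwise concurrent arcs, and each pair of the pattern lies within a block. With $k$ indexing the blocks,*

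$$\phi(\mu,\sigma)=\psi(\mu,\sigma)=\max_{x\in\mathcal X,\ \rho\in\mathcal R}\ \mu^Tx+\sum_k\mathrm{trace}\Big(\big(\Sigma_k^{1/2}S(x_k)\Sigma_k^{1/2}\big)^{1/2}\Big).\tag{3.5}$$

*In particular, (3.2) is a special case.*

*Proof.* (a) Put $C=X-xx^T$. The matrix constraint in (3.4) is equivalent to

$$\begin{pmatrix}\rho&Y^T\\Y&C\end{pmatrix}\succeq0.\tag{3.6}$$

This holds exactly when $Y=C^{1/2}K\rho^{1/2}$ for some $K$ of operator norm at most one. The maximum of $\sum_e\sigma_eY_{ee}$ is therefore the sum of the singular values of $\rho^{1/2}\mathrm{Diag}(\sigma)C^{1/2}$, which is the trace in (3.3) (see [19]). This proves (3.4).

The objective in (3.3) is thus a maximum of linear functions of $(\mu,\sigma)$, and so is convex in them. It is concave in $(x,X,\rho)$ because it arises by partially maximizing a linear function over a convex set.

For an admissible $\tilde\xi$, let $\tilde x$ be a longest path, with ties broken in a fixed order. The second moment matrix of $(1,\tilde\xi,\tilde x)$ is feasible in (3.4) and has value $\mathbb EZ(\tilde t)$. Hence $\phi\le\psi$.

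(b) The $k$th diagonal block of $C$ is $S(x_k)$. Restricting (3.6) to each block shows that $\psi$ is at most the right side of (3.5).

Conversely, take $x$ and $\rho$ attaining that side. For each block, take a maximizing $Y_k$ in (3.6) for the pair $\rho_k,S(x_k)$. Let $\tilde x$ be a random path with mean $x$. It uses at most one arc per block, so $\tilde x_k$ has covariance $S(x_k)$. Set

$$\tilde\xi_k=Y_k^TS(x_k)^\dagger(\tilde x_k-x_k)+\tilde\zeta_k,$$

where $\tilde\zeta_k$ is independent centered noise with covariance $\rho_k-Y_k^TS(x_k)^\dagger Y_k\succeq0$. Then $\tilde\xi_k$ has covariance $\rho_k$, so $\tilde\xi$ is admissible. Also $\mathbb E\tilde x_k\tilde\xi_k^T=Y_k$. Thus $\phi\ge\mathbb E\,\tilde t^T\tilde x$, and this equals the right side of (3.5). □

Suppose the data are rational, $\Omega$ is a polytope, and a positive definite member of $\mathcal R$ is supplied. Then $\psi$ can be minimized to any additive accuracy in polynomial time. To see this, note that the feasible set of (3.4) is bounded, and every feasible matrix has its range in $\{(s,\xi,y):By=sb_0\}$. The moment matrix formed from a uniformly random path and an independent $\tilde\xi$ with the supplied correlations is positive definite on this subspace. The ellipsoid method [10] therefore applies. The same holds for other sets $\Omega$ with a separation oracle in the sense of [10].

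## 4 Approximation Guarantees for Project Crashing

The following is the main result. Let $c_0=(1+\sqrt2)\sqrt{2\pi}<6.1$.

**Proposition 2.** *Let $\kappa=\sqrt{32\,w\ln 2w}$. If the network is series-parallel, one may instead take $\kappa=c_0(\sqrt w-1)$. For every pattern, every $\mu\in\mathbb R^m$ and every $\sigma\ge0$,*

$$\psi(\mu,\sigma)\le Z(\mu)+\kappa\,\nu(0,\sigma).\tag{4.1}$$

*If $\mu\ge0$, then $\nu\le\phi\le\psi\le(1+\kappa)\nu$ at $(\mu,\sigma)$. Hence every minimizer of $\psi$ over $\Omega$ is a $(1+\kappa)$-approximate plan.*

The last two assertions follow from (4.1). Indeed, $\nu(\mu,\sigma)\ge Z(\mu)$ by Jensen's inequality, and $\nu(\mu,\sigma)\ge\nu(0,\sigma)$ when $\mu\ge0$.

To prove (4.1), fix an optimal solution of (3.4). Write (3.6) as the Gram matrix of vectors $r_e$, for the block $\rho$, and $u_e$, for the block $C$. Put $v_e=\sigma_er_e$. Then

$$\psi(\mu,\sigma)=\mu^Tx+\sum_e\langle u_e,v_e\rangle,\qquad\|u_e\|^2=x_e(1-x_e).$$

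Since $BC=0$, the vectors $u_e$ form a *circulation*: at every node, their sum over the entering arcs equals their sum over the leaving arcs.

Let $\tilde\gamma$ be a standard normal vector and put $\tilde g_e=\langle v_e,\tilde\gamma\rangle$. Then $\mathbb EZ(\tilde g)\le\nu(0,\sigma)$. It suffices to prove

$$\sum_e\langle u_e,v_e\rangle\le\kappa\,\mathbb EZ(\tilde g).\tag{4.2}$$

### 4.1 Series-Parallel Network

*Proof of (4.2) with $\kappa=c_0(\sqrt w-1)$.* Consider a component $H$ of the series-parallel decomposition. Let $w_H$ be its width and $N_H=\mathbb EZ_H(\tilde g)\ge0$. Let $x_H$ and $u_H$ be the sums of $x_e$ and $u_e$ over the arcs of $H$ leaving its source. These arcs are concurrent, so $\|u_H\|^2=x_H-x_H^2\le x_H$.

Choose a reference path through $H$ by taking the wider part at every parallel composition, with ties fixed in advance. Let $v_H$ be the sum of $v_e$ along it. We show by induction that

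$$D_H:=\sum_{e\in H}\langle u_e,v_e\rangle-\langle u_H,v_H\rangle\le c_0(\sqrt{w_H}-1)\sqrt{x_H}\,N_H.\tag{4.3}$$

For a single arc, $D_H=0$. In a series composition, conservation gives both parts the same $x_H$ and $u_H$. The quantities $D$ and $N$ add, and the width is the larger of the two widths. So (4.3) is preserved.

In a parallel composition, label the parts so that the reference path lies in part 1. Then $w_1\ge w_2$, $w_H=w_1+w_2$, $x_H=x_1+x_2$ and

$$D_H=D_1+D_2+\langle u_2,v_2-v_1\rangle.$$

We have $N_H\ge\max(N_1,N_2)$. Comparing the two reference paths also gives

$$N_H\ge\mathbb E\max\big(\langle v_1,\tilde\gamma\rangle,\langle v_2,\tilde\gamma\rangle\big)=\|v_1-v_2\|/\sqrt{2\pi}.$$

Put $\beta=1-\sqrt{2\pi}/c_0=2-\sqrt2$. The induction hypothesis yields

$$D_H\le c_0N_H\big[(\sqrt{w_1}-1)\sqrt{x_1}+(\sqrt{w_2}-\beta)\sqrt{x_2}\big].$$

By the Cauchy–Schwarz inequality, it remains to check that $(\sqrt{w_1}-1)^2+(\sqrt{w_2}-\beta)^2\le(\sqrt{w_H}-1)^2$. This is equivalent to

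$$2(\sqrt{w_H}-\sqrt{w_1})+\beta^2\le2\beta\sqrt{w_2}.$$

It holds because $\sqrt{w_H}-\sqrt{w_1}\le(\sqrt2-1)\sqrt{w_2}$, $\beta^2=2(\beta-\sqrt2+1)$ and $w_2\ge1$.

For the whole network, $x_H=1$ and $u_H=0$, so (4.3) is (4.2). □

### 4.2 General Network

Let $W_j(t)$ be the length of a longest path from $1$ to $j$. The *free float* of an arc $e=(i,j)$ is

$$s_e(t)=W_j(t)-W_i(t)-t_e\ge0.$$

It is unchanged when every $t_{ij}$ is replaced by $t_{ij}+p_i-p_j$, for any numbers $p_i$. By flow conservation,

$$\sum_ey_es_e(t)=Z(t)-t^Ty\qquad\text{for all }y\in\mathcal X.\tag{4.4}$$

The first lemma bounds the influence of one duration on all the floats, independently of the length of the project. It was suggested by the weight lemma for regular branching programs in [5].

**Lemma 1.** *There are sets of arcs $\mathcal D_f$, $f\in\mathcal A$, such that for all $t\in\mathbb R^m$ and $y\in\mathcal X$,*

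$$s_e(t)\le\sum_{f:\,e\in\mathcal D_f}|t_f|\quad\text{for each }e,\qquad\sum_{e\in\mathcal D_f}y_e\le w\quad\text{for each }f.$$

*Proof.* Regard every node as reachable from itself. For a node $b$, let $\mathcal E_b$ consist of the arcs $(i,j)$ for which $j$ is reachable from $b$ and $i$ is not. A path contains at most one such arc, so $\sum_{e\in\mathcal E_b}y_e\le1$.

For a node $a$, let $\mathcal C_a$ consist of the arcs $(i,j)$ with $i\le a<j$. These are pairwise concurrent, so $|\mathcal C_a|\le w$. For an arc $f$ with tail $a$, let $\mathcal D_f$ be the union of $\mathcal E_b$ over the heads $b$ of the arcs in $\mathcal C_a$. The second inequality follows.

Now fix $e=(i,j)$ and a longest path from $1$ to $j$. Let $k$ be its last node from which $i$ is reachable, and let $Q$ be its part from $k$ to $j$. The head $b$ of each arc of $Q$ reaches $j$ but not $i$, so $e\in\mathcal E_b$.

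Let $Q'$ be a path from $k$ to $i$, followed by $e$. We have $W_j=W_k+t(Q)$ and $W_i+t_e\ge W_k+t(Q')$. Hence

$$s_e(t)\le t(Q)-t(Q')\le\sum_{f\in Q\cup Q'}|t_f|.$$

The tail $a$ of any $f\in Q\cup Q'$ satisfies $k\le a<j$. Thus $Q$ has an arc in $\mathcal C_a$, and $e\in\mathcal D_f$. □

**Lemma 2.** *Let $x\in\mathcal X$, let $v_e$ be any vectors, and put $\tilde g_e=\langle v_e,\tilde\gamma\rangle$. There are vectors $p_1,\dots,p_n$ with*

$$\sum_{e=(i,j)}\sqrt{x_e}\,\|v_e+p_i-p_j\|\le\sqrt{32\,w\ln 2w}\ \mathbb EZ(\tilde g).$$

*Proof.* By Dilworth's theorem [7], a partial order of width $w$ is a union of $w$ chains. Hence $w$ paths cover all the arcs. Let $\hat x$ be their average and put $y=(x+\hat x)/2\in\mathcal X$. Then

$$y_e\ge\frac1{2w},\qquad y_e\ge\sqrt{x_e\hat x_e}\ge\sqrt{x_e/w}.\tag{4.5}$$

Choose $p$ to minimize $\sum_ey_e\|\ell_e\|$, where $\ell_e=v_e+p_i-p_j$. Call the minimum $\Lambda$. By (4.5), it suffices to show that $\Lambda\le\sqrt{32\ln2w}\ \mathbb EZ(\tilde g)$.

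Put $\tilde s_e=s_e(\tilde g)$. By (4.4),

$$\sum_ey_e\mathbb E\tilde s_e=\mathbb EZ(\tilde g).\tag{4.6}$$

The $\tilde s_e$ are also the floats of the durations $\langle\ell_f,\tilde\gamma\rangle$. Lemma 1, Minkowski's inequality and (4.5) therefore give

$$\sum_ey_e(\mathbb E\tilde s_e^2)^{1/2}\le\sum_f\|\ell_f\|\sum_{e\in\mathcal D_f}y_e\le w\sum_f\|\ell_f\|\le2w^2\Lambda.\tag{4.7}$$

Now take $p_i'=\mathbb E[W_i(\tilde g)\tilde\gamma]$. Then $v_e+p_i'-p_j'=-\mathbb E[\tilde s_e\tilde\gamma]$. By minimality,

$$\Lambda\le\sum_ey_e\big\|\mathbb E[\tilde s_e\tilde\gamma]\big\|.\tag{4.8}$$

We bound each term by truncation, as in the usual proof of the level-1 inequality [18]. For a unit vector $\theta$, let $\tilde z=\langle\theta,\tilde\gamma\rangle$, with density $\varphi$. For $K\ge0$,

$$\mathbb E(|\tilde z|-K)_+^2=2\int_0^\infty z^2\varphi(K+z)\,dz\le e^{-K^2/2}.$$

Since $\tilde s_e\ge0$, the Cauchy–Schwarz inequality gives

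$$\mathbb E[\tilde s_e\tilde z]\le K\,\mathbb E\tilde s_e+e^{-K^2/4}(\mathbb E\tilde s_e^2)^{1/2}.$$

Maximizing over $\theta$ and using (4.6)–(4.8), we obtain

$$\Lambda\le K\,\mathbb EZ(\tilde g)+2w^2e^{-K^2/4}\Lambda.$$

For $K=\sqrt{8\ln2w}$ the last term is $\Lambda/2$. Hence $\Lambda\le2K\,\mathbb EZ(\tilde g)$. □

*Proof of (4.2) for a general network.* Since $u$ is a circulation, every choice of $p$ satisfies

$$\sum_e\langle u_e,v_e\rangle=\sum_{e=(i,j)}\langle u_e,v_e+p_i-p_j\rangle\le\sum_{e=(i,j)}\sqrt{x_e(1-x_e)}\,\|v_e+p_i-p_j\|.\tag{4.9}$$

Lemma 2 now gives (4.2). This completes the proof of Proposition 2. □

The general argument used only the circulation property and the norms of the $u_e$. This allows a simpler formulation when all correlations are known. It is the marginal moment SOCP of [1], applied after a linear decision rule has shifted the event times.

**Proposition 3.** *Suppose $\mathcal R=\{\rho\}$, and let $r_e$ be vectors with Gram matrix $\rho$. Let $\psi_2(\mu,\sigma)$ be the value of*

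$$\begin{aligned}\inf_{p,y,\alpha,\beta}\quad&y_n-y_1+\tfrac12\sum_e(\alpha_e-\beta_e)\\ \text{s.t.}\quad&y_j-y_i-\beta_e\ge\mu_e,&&\forall e=(i,j),\\ &\|(\sigma_er_e+p_i-p_j,\ \beta_e)\|\le\alpha_e,&&\forall e=(i,j).\end{aligned}$$

*Then $\psi\le\psi_2$, and Proposition 2 holds for $\psi_2$ with $\kappa=\sqrt{32w\ln2w}$.*

*Proof.* For $a\ge0$ and $z\in[0,1]$,

$$a\sqrt{z(1-z)}=\inf_\beta\Big\{\beta(z-\tfrac12)+\tfrac12\sqrt{a^2+\beta^2}\Big\}.$$

Linear programming duality and Sion's minimax theorem therefore give

$$\psi_2(\mu,\sigma)=\max_{x\in\mathcal X}\inf_p\ \mu^Tx+\sum_{e=(i,j)}\sqrt{x_e(1-x_e)}\,\|\sigma_er_e+p_i-p_j\|.$$

The lower bound follows from (4.9), and the upper bound from Lemma 2. □

### 4.3 Limits of Approximation

The next result shows that the normal comparison reflects the computational difficulty of the problem.

**Proposition 4.** *Fix a network $H$ and a centered, square integrable duration vector $\tilde\eta$ on it, with standard deviations $\varsigma$. Let $\tilde g$ be centered normal with the same covariance. Fix a rational $\Gamma\ge0$ and a number $\alpha\ge1$ such that*

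$$\alpha\big(\mathbb EZ_H(\tilde g)+\Gamma Z_H(\varsigma)\big)<\mathbb EZ_H(\tilde\eta).\tag{4.10}$$

*Unless P = NP, no polynomial time algorithm finds $\alpha$-approximate plans for (3.1). This holds even when the network is a series composition of copies of $H$, the correlation matrix is fully known and positive definite, and $\Omega$ is a simplex on which $\mu=\Gamma\sigma$.*

*Proof.* See Appendix. □

## 5 Examples and Consequences

**Example 1 (Two Long Paths).** Take two disjoint paths of $L$ uncorrelated activities each, with equal means and unit variances. The difference of the path lengths has variance $2L$, so $\phi-Z(\mu)=\sqrt{L/2}$. Setting every $x_e=1/2$ shows that the inner maximum in (3.2) exceeds $Z(\mu)$ by at least $L-1$. In contrast, (4.1) gives $\psi-Z(\mu)\le\sqrt{2L}$.

More generally, whenever all paths have the same mean length, $\phi(\mu,\sigma)=Z(\mu)+\phi(0,\sigma)$. In that case (4.1) approximates the worst-case expected *delay* within the factor $\kappa$, however large the means are.

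**Example 2 (Parallel Work Streams).** Let $h=\lfloor w/2\rfloor$. Put $h$ streams in parallel, each a series of $L$ pairs of parallel arcs. This network $H$ is series-parallel and has width $2h\le w$.

Choose one stream uniformly at random. In that stream, give the two arcs of each pair the durations $\sqrt h$ and $-\sqrt h$, in an independent random order for each pair. Give all other arcs duration zero. The resulting vector $\tilde\eta$ has unit variances, and different pairs are uncorrelated. Also $Z_H(\tilde\eta)=L\sqrt h$ and $Z_H(\varsigma)=L$.

Under the normal distribution, the length of each stream is a sum of $L$ independent absolute values of standard normal variables. Hence $\mathbb EZ_H(\tilde g)/L\to\sqrt{2/\pi}$ as $L\to\infty$. Proposition 4 therefore applies to every factor $\alpha\ge1$ with

$$\alpha<\frac{\sqrt{\lfloor w/2\rfloor}}{\sqrt{2/\pi}+\Gamma}.\tag{5.1}$$

Let $\kappa_w$ be the least constant such that $\mathbb EZ(\tilde\eta)\le\kappa_w\mathbb EZ(\tilde g)$ for every network of width at most $w$ and every pair $\tilde\eta,\tilde g$ as in Proposition 4.

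**Corollary 1.** *Fix $w\ge2$, consider networks of width at most $w$, and assume P ≠ NP.*

*(a) No polynomial time algorithm attains a factor below $\kappa_w$, while every minimizer of $\nu$ over $\Omega$ is $(1+\kappa_w)$-approximate. Unconditionally,*

$$\sqrt{(\pi/2)\lfloor w/2\rfloor}\le\kappa_w\le\sqrt{32\,w\ln2w}.$$

*(b) On series-parallel networks, minimizing $\psi$ attains the factor $6.1\sqrt w$, and no polynomial time algorithm attains a factor below $\sqrt{(\pi/2)\lfloor w/2\rfloor}$.*

*(c) If $\sigma\le\mu$ throughout $\Omega$, minimizing $\psi$ attains the factor $1+\sqrt w$ on all networks. On this class, no polynomial time algorithm attains a factor below $\sqrt{\lfloor w/2\rfloor}/(1+\sqrt{2/\pi})$.*

*Proof.* The lower bounds follow from Proposition 4 and Example 2, with $\Gamma=0$ in (a) and (b) and $\Gamma=1$ in (c). Subadditivity gives $\phi(\mu,\sigma)\le Z(\mu)+\kappa_w\nu(0,\sigma)$, so $\nu\le\phi\le(1+\kappa_w)\nu$ on $\Omega$. The other upper bounds in (a) and (b) follow from Proposition 2. For (c), take $p=0$ in (4.9) and use (4.5) to get $\psi\le Z(\mu)+\sqrt w\,Z(\sigma)\le(1+\sqrt w)\phi$. □

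Part (a) says that no polynomial time algorithm improves by more than an additive one on the worst-case factor of the optimal plan for the normal model. We make no claim about the time needed to compute that plan.

## 6 Conclusions

The saddle point approach of [1] extends to arbitrary correlation information. For nonnegative means and unrestricted support, the resulting loss is controlled by the width of the network alone. Unless P = NP, the order $\sqrt w$ is best possible for series-parallel networks, and for all networks when $\sigma\le\mu$.

In the remaining case, a factor of order $\sqrt{\log w}$ separates our bounds, and we do not know whether $\kappa_w=O(\sqrt w)$. Our guarantee for the delay $\phi-Z(\mu)$ covers only plans whose paths have equal mean lengths. Ambiguity sets with support constraints are also outside the present analysis.

## Appendix

### Proof of Proposition 4

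We use two published results.

* **PCP theorem [2].** There are a constant $\delta>0$ and a polynomial time map from Boolean formulas to 3-CNF formulas, with three distinct variables per clause, with the following property. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least a fraction $\delta$ of the new clauses.
* **Parallel repetition theorem [21].** Suppose a two-prover one-round game has value at most $1-\delta'$, where $\delta'>0$, and answer sets of size at most $s$. Then its $r$-fold parallel repetition has value at most $\lambda^r$, where $\lambda<1$ depends only on $\delta'$ and $s$.

Given a formula $F$, first apply the PCP map. We then build a system of equations over $\mathbb F_2$. Replace each variable $z$ by three bits $z^1,z^2,z^3$, called its shares, whose sum represents $z$. A clause on $z_1,z_2,z_3$ has the form $\prod_j(z_j+\epsilon_j)=0$ with constants $\epsilon_j$. For each clause, introduce new bits $y_{hh'}=y_{h'h}$ on the edges of the complete graph with vertex set $\{1,2,3\}^3$. Impose the 27 equations

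$$\sum_{h'\ne h}y_{hh'}=\prod_{j=1}^3\big(z_j^{h_j}+\epsilon_j\big),\qquad h\in\{1,2,3\}^3.\tag{A.1}$$

Each equation involves 29 bits and has $2^{28}$ solutions.

**Lemma 3.** *If $F$ is unsatisfiable, every assignment violates at least a fraction $\delta/27$ of the equations. If $F$ is satisfiable, the system has a random solution whose restriction to the bits of any one or two equations is uniform among the solutions of those equations.*

*Proof.* The sum of the equations (A.1) is $0=\prod_j(z_j^1+z_j^2+z_j^3+\epsilon_j)$, which is the clause. This proves the first assertion.

For the second, fix a satisfying assignment. Choose the shares uniformly subject to their sums. Then, independently for each clause, choose its bits $y$ uniformly subject to (A.1). This is possible because any degree parities with even sum are realized by some edge set of a connected graph.

Two equations involve at most two shares of each variable, so the shares they involve are independent uniform bits. Now condition on all shares. Deleting one or two vertices leaves the complete graph connected. Hence every assignment of the bits $y$ in the chosen equations that satisfies them extends to a full solution. The system is affine in $y$, so these assignments are equally likely. Their number does not depend on the shares. □

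Consider real vectors $a(c,b)$ indexed by an equation $c$ and one of its solutions $b$. Let $\mathcal L_0$ be the subspace in which, for each bit $u$ and each value $\iota\in\{0,1\}$, the sum $\sum_{b:\,b(u)=\iota}a(c,b)$ is the same for all equations $c$ containing $u$.

For a constant $k$, put $\mathcal L=\mathcal L_0^{\otimes k}$ and $q=2^{28k}$. A vector $a\in\mathcal L$ has a block $a_\tau\in\mathbb R^q$ for each $k$-tuple $\tau$ of equations. The coordinates $b$ of a block are tuples of solutions, called *labels*. We write $\mathbb E_\tau$ for the uniform average over $\tau$. The next lemma adapts the decoding argument of [11, 6].

**Lemma 4.** *For every $\beta>0$, all sufficiently large $k$ have the following property. If $F$ is any unsatisfiable formula and $a\in\mathcal L$, then*

$$\mathbb E_\tau\|a_\tau\|_\infty\le3\beta\big(\mathbb E_\tau\|a_\tau\|^2\big)^{1/2}.$$

*Proof.* Consider the following game. The first prover receives a random equation and returns a solution of it. The second receives a random bit of that equation and returns a value. They win if they agree. By Lemma 3, the value is at most $1-\delta/(27\cdot29)$. Choose $r$, depending only on $\beta$, so that the $r$-fold repetition has value below $\beta^6/32$. Put $T=2^{28r}$.

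Suppose that $\mathbb E_\tau\|a_\tau\|^2=1$ and $\mathbb E_\tau\|a_\tau\|_\infty>3\beta$. Call $\tau$ *good* if $\|a_\tau\|_\infty\ge\beta$ and $\|a_\tau\|\le1/\beta$. The tuples failing the first condition contribute at most $\beta$ to $\mathbb E_\tau\|a_\tau\|_\infty$, and so do those failing the second. Hence the good tuples have probability greater than $\beta^2$.

Choose $\tau=(c_1,\dots,c_k)$ and an $r$-subset $J\subseteq\{1,\dots,k\}$ uniformly. For each $j\in J$, choose a random bit $u_j$ of $c_j$. Let $\pi$ act on labels by replacing $b_j$ with $b_j(u_j)$ for $j\in J$. Its fibers have size at most $T$. Define

$$a'(b')=\sum_{b:\,\pi(b)=b'}a_\tau(b).$$

This vector depends only on $J$, $(c_j)_{j\notin J}$ and $(u_j)_{j\in J}$. For product vectors this is the definition of $\mathcal L_0$, and it extends to $\mathcal L$ by linearity.

Fix a good $\tau$. Call a label *heavy* if $|a_\tau(b)|>\beta/(4T)$. There are at most $16T^2/\beta^4$ heavy labels. Two distinct labels collide under $\pi$ with probability at most $r/k$, since $J$ must contain every coordinate in which they differ. For large $k$, the map $\pi$ is therefore injective on the heavy labels with probability at least $1/2$.

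Assume this event. The labels that are not heavy contribute at most $\beta/4$ in absolute value to any coordinate of $a'$. Let $b^*$ maximize $|a_\tau(b)|$, and let $I=\{b':|a'(b')|\ge\beta/2\}$. Then $\pi(b^*)\in I$. Each member of $I$ has a label with $|a_\tau(b)|\ge\beta/4$ in its fiber, so $|I|\le16/\beta^4$.

In the repeated game, let the provers share the random choice of $J$ and $(c_j)_{j\notin J}$, and place their questions in the positions $J$. The first answers according to $b^*$. The second answers according to a uniformly random member of $I$, or arbitrarily if $I$ is empty. They win with probability at least $\beta^2\cdot\frac12\cdot\beta^4/16=\beta^6/32$. Randomness does not increase the value of a game, so this is a contradiction. □

The quantities in (4.10) are continuous under approximation of $\tilde\eta$ in mean square. We may therefore assume that $\tilde\eta$ is uniform on a finite list of rational vectors with sum zero. Put

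$$\Phi=\mathbb EZ_H(\tilde\eta),\qquad\Psi=\mathbb EZ_H(\tilde g)+\Gamma Z_H(\varsigma).$$

The constants in $O(\cdot)$ below depend only on $H$ and $\Gamma$.

**Lemma 5.** *For each fixed $\varepsilon>0$, a formula $F$ can be mapped in polynomial time to a series composition of copies of $H$, a rational positive definite correlation matrix and a rational $\sigma_F>0$ with the following property. The value $\phi_F=\phi(\Gamma\sigma_F,\sigma_F)$ is at least $\Phi-\varepsilon$ if $F$ is satisfiable, and at most $\Psi+O(\varepsilon)$ otherwise.*

*Proof.* Let $\omega_1,\omega_2,\dots$ be independent copies of $\tilde\eta$. There is a constant $C>0$ such that, for every $q$ and every $a\in\mathbb R^q$,

$$\mathbb E_\omega Z_H\Big(\sum_ba(b)\omega_b\Big)\le\big(\mathbb EZ_H(\tilde g)+\varepsilon\big)\|a\|+C\|a\|_\infty.\tag{A.2}$$

Indeed, if $\|a\|=1$ and $\|a\|_\infty\to0$, the sum converges in distribution to $\tilde g$ by Lindeberg's central limit theorem. Its second moments are constant and $Z_H$ is Lipschitz, so the expectations converge. Thus there is $\beta_0>0$ such that (A.2) holds without its last term when $\|a\|_\infty\le\beta_0\|a\|$. Otherwise the left side is at most $\|\varsigma\|_1\|a\|\le\|\varsigma\|_1\|a\|_\infty/\beta_0$.

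Take $\beta=\varepsilon/C$. Choose $k$ so large that Lemma 4 applies and, by the law of large numbers,

$$\mathbb E_\omega\Big\|\frac1q\sum_{b=1}^q\omega_b\Big\|_1\le\varepsilon,\qquad\mathbb E_\omega\sum_{e\in H}\Big|\Big(\frac1q\sum_{b=1}^q\omega_{be}^2\Big)^{1/2}-\varsigma_e\Big|\le\varepsilon.\tag{A.3}$$

*Construction.* Let $M_0[(c,b),(c',b')]$ be the probability that a uniformly random common solution of $c$ and $c'$ restricts to $b$ and $b'$. This matrix is computable from $F$ alone. Put

$$M=M_0^{\otimes k}-q^{-2}\mathbf 1\mathbf 1^T.$$

Suppose $F$ is satisfiable. Take $k$ independent solutions from Lemma 3, and let $\tilde a^*_\tau$ be the unit vector of the label they induce on $\tau$. Then $\tilde a^*\in\mathcal L$, its mean is $\mathbf 1/q$, and its covariance is $M$. So $M$ is positive semidefinite and its range lies in $\mathcal L$.

The reduction tests these two properties. If either fails, $F$ is unsatisfiable, and we replace $M$ by zero. In all cases, $M$ now has both properties, and its diagonal blocks satisfy $M_{\tau\tau}\preceq q^{-1}I_q$.

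Place in series one copy of $H$ for each pair $(\tau,\omega)$, where $\omega=(\omega_1,\dots,\omega_q)$ ranges over all $q$-tuples from the list defining $\tilde\eta$. The number $R$ of copies is polynomial in the size of $F$. Define the linear map $A$ from label vectors to durations by

$$(Aa)_{\tau,\omega}=\sum_ba_\tau(b)\,\omega_b.$$

Choose rational $\sigma_e>0$ with $0<\sigma_e^2-(AMA^T)_{ee}\le\varepsilon^2$. Let $\Delta$ be the diagonal matrix of these differences, and put $\Sigma=AMA^T+\Delta$. The correlation matrix of $\Sigma$ is rational and positive definite. Set $\sigma_F=\sigma/R$, so that $\phi_F=\phi(\Gamma\sigma,\sigma)/R$.

*Satisfiable case.* Use the durations $\Gamma\sigma+A(\tilde a^*-\mathbf 1/q)$, plus independent centered noise with covariance $\Delta$. Dropping the noise and the nonnegative mean cannot increase the expected makespan. The copy $(\tau,\omega)$ then has durations $\omega_b-q^{-1}\sum_{b'}\omega_{b'}$, where $b$ is the induced label of $\tau$. Averaging over $\omega$ and using (A.3) gives $\phi_F\ge\Phi-\varepsilon$.

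*Unsatisfiable case.* Let $\tilde d$ be any centered vector with covariance $\Sigma$. Put $\tilde a=MA^T\Sigma^{-1}\tilde d$, which lies in $\mathcal L$. Since $\Sigma\succeq AMA^T$, its covariance is at most $M$. Hence $\mathbb E\,\mathbb E_\tau\|\tilde a_\tau\|^2\le1$. By (A.2) and Lemma 4,

$$\mathbb EZ(A\tilde a)/R\le\mathbb EZ_H(\tilde g)+4\varepsilon.$$

The residual $\tilde d-A\tilde a=\Delta\Sigma^{-1}\tilde d$ has covariance $\Delta\Sigma^{-1}\Delta\preceq\Delta$. Each of its coordinates has expected absolute value at most $\varepsilon$, so it contributes $O(\varepsilon)$ per copy.

Finally, arc $e$ of the copy $(\tau,\omega)$ has standard deviation at most $(q^{-1}\sum_b\omega_{be}^2)^{1/2}+\varepsilon$. By (A.3), $Z(\sigma)/R\le Z_H(\varsigma)+O(\varepsilon)$. Subadditivity of $Z$ now gives $\phi_F\le\Psi+O(\varepsilon)$. □

It remains to pass from values to plans. We use a pruning argument of the kind used for P-selective sets [22]. Let $\Phi'$ and $\Psi'$ be the two bounds in Lemma 5. By (4.10), we can fix $\varepsilon$ and an integer $d\ge2$ with $(1-1/d)\Phi'>\alpha\Psi'$. Suppose a polynomial time algorithm finds $\alpha$-approximate plans.

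Given formulas $F_1,\dots,F_d$, let $G_i=\bigvee_{j\ne i}F_j$. Place the instances for $G_1,\dots,G_d$ in series, with zero correlation between them. Let $\Omega$ consist of the plans

$$\sigma=(\lambda_1\sigma_{G_1},\dots,\lambda_d\sigma_{G_d}),\qquad\mu=\Gamma\sigma,\qquad\lambda\ge0,\quad\sum_i\lambda_i=1.$$

Makespans add in series, and admissible distributions for the parts can be combined independently. The objective value of such a plan is therefore $\sum_i\lambda_i\phi_{G_i}$.

Run the algorithm and discard a formula $F_i$ whose $\lambda_i$ is smallest. Suppose $F_j$ is the only satisfiable formula. Then $G_j$ is unsatisfiable and all other $G_i$ are satisfiable. The optimal value is at most $\Psi'$, so the returned plan has $(1-\lambda_j)\Phi'\le\alpha\Psi'$. Thus $\lambda_j>1/d$, and $F_j$ is kept. Consequently, whenever some $F_i$ is satisfiable, a satisfiable formula survives.

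To decide satisfiability of a formula, fix its variables one at a time and keep a list of the restricted formulas. After each branching, apply the rule above to $d$ members at a time until fewer than $d$ remain. If the original formula is satisfiable, the list always contains a satisfiable member. Once all variables are fixed, this can be checked directly. The procedure runs in polynomial time, so P = NP. □
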